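\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\title{On the coalescence of knots in $k$-monotone density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least squares estimator of a $k$-monotone density is a spline with random knots. Balabdaoui, Foucart and Wellner (2013) suggested that these knots do not coalesce at their natural scale. We ask how close they come to doing so. For the local limit process and every $k\ge3$, we find the exact exponent of the probability that an interval of small length $\eps$ contains $m\ge2$ knots. If $2m<k$, the $m$-point correlation function is asymptotic to a constant times the squared Vandermonde determinant, as for eigenvalues of the Gaussian unitary ensemble, and the probability is asymptotic to $c\,\eps^{m^2}$. If $2m\ge k$, the exponent is an explicit number plus twice the persistence exponent of $(k-1)$-fold integrated Brownian motion. Under the usual local assumption on the density and a moment condition, the same laws hold for the estimator when the sample size tends to infinity before $\eps$ tends to zero.

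\medskip\noindent\emph{Keywords:} Kac--Rice formula, $k$-monotone, knots, persistence exponent, repulsion.
\end{abstract}

\section{Introduction}

Fix an integer $k\ge3$. A density $g_0$ on $(0,\infty)$ is $k$-monotone when it is a mixture of the truncated powers $x\mapsto(\tau-x)_+^{k-1}$. Given a sample of size $n$ with empirical distribution function $\mathbb G_n$, the least squares estimator (LSE) $\tilde g_n$ minimizes $\frac12\int g^2-\int g\,d\mathbb G_n$ over all $k$-monotone functions. It is a spline of degree $k-1$ whose knots are chosen by the data (Balabdaoui and Wellner, 2005).

Balabdaoui and Wellner (2007) extended the local limit theory of Groeneboom, Jongbloed and Wellner (2001a,b) from $k=2$ to general $k$, conditionally on a knot-independent error bound for a Hermite spline interpolant. Balabdaoui, Foucart and Wellner (2013) argued that this bound breaks down when knots coalesce. The first remedy they proposed, their Option A, is to show that the random knots stay apart at the scale $n^{-1/(2k+1)}$. This leads to a finer question: how likely is it that $m$ knots come within a fraction $\eps$ of their usual spacing, and what does such a cluster look like?

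We put the question to the limit process. Let $W$ be a two-sided Brownian motion and let
\[
Z(t)=\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}\,dW(s),\qquad Y_k(t)=Z(t)+\frac{(-1)^kk!}{(2k)!}\,t^{2k}.
\]
The process $H_k$ is defined by the following conditions:
\begin{itemize}
\item[(i)] $D=H_k-Y_k$ is nonnegative;
\item[(ii)] $\mu=(-1)^kH_k^{(2k)}$ is a nonnegative measure;
\item[(iii)] $\int D\,d\mu=0$;
\item[(iv)] $D(t)=o(t^{2k})$ as $|t|\to\infty$.
\end{itemize}
Our (iv) is weaker than the condition at infinity in the papers of 2007 and 2013. We show, without any spline conjecture, that these conditions determine $H_k$ and that the points of the support of $\mu$, called the \emph{knots}, form a stationary point process. Let $\rho_m$ be its $m$-point correlation function, that is, the density of the expected number of $m$-tuples of distinct knots. Put
\[
\pi_m(\eps)=\PP\big([0,\eps]\text{ contains at least $m$ knots}\big).
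\]

Two kinds of exponents appear in the answer. With $\nu_j=\min(j,k-\frac12)$, let
\begin{equation}\label{gamma}
\gamma_m=\sum_{j=0}^{m-1}(\nu_j+\nu_{2m}-\nu_{m+j})=
\begin{cases}
m^2,&2m<k,\\
\binom m2+\frac12(k-m)^2,&k/2\le m\le k,\\
\binom k2+(m-k)(k-\frac12),&m\ge k.
\end{cases}
\end{equation}
The persistence exponent $\theta=\theta_k$ of $Z$ is defined by
\begin{equation}\label{theta}
\PP\big(Z\le1\text{ on }[0,T]\big)=T^{-\theta+o(1)},\qquad T\to\infty.
\end{equation}
It exists and satisfies $0<\theta\le\frac14$ by Theorem 1.4 of Aurzada and Dereich (2013).

\begin{theorem}\label{main}
Let $k\ge3$ and $m\ge2$.

\noindent{\rm(a)} If $2m<k$, there are constants $c_{k,m},c'_{k,m}\in(0,\infty)$ such that
\[
\rho_m(s_1,\dots,s_m)\sim c_{k,m}\prod_{i<j}(s_i-s_j)^2
\]
as $s\to0$ outside a Lebesgue null set, and $\pi_m(\eps)\sim c'_{k,m}\eps^{m^2}$ as $\eps\to0$.

\noindent{\rm(b)} If $2m\ge k$, then $\pi_m(\eps)=\eps^{\gamma_m+2\theta_k+o(1)}$ as $\eps\to0$.
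\end{theorem}

\begin{corollary}\label{pairs}
As $\eps\to0$, the probability that $[0,1]$ contains two knots at distance at most $\eps$ is
\[
\eps^{\frac12+2\theta_3+o(1)}\ \text{ if }k=3,\qquad \eps^{2+2\theta_4+o(1)}\ \text{ if }k=4,
\]
and is of exact order $\eps^3$ for every $k\ge5$.
\end{corollary}

The approximate values $\theta_3\approx0.22$ and $\theta_4\approx0.21$ reported by Bray, Majumdar and Schehr (2013) give exponents near $0.94$ and $2.42$. A Poisson process has exponent $1$. Thus repulsion between pairs, measured by this exponent, is absent for $k=3$, appears at $k=4$, and stops increasing at $k=5$.

The next result transfers these laws to the estimator.

\begin{theorem}\label{lse}
Let $k\ge3$ and let $g_0$ be a $k$-monotone density with $\int x^{-1/2}g_0(x)\,dx<\infty$. Suppose that $g_0$ is $C^k$ near $x_0>0$ and $(-1)^kg_0^{(k)}(x_0)>0$. Put
\[
\delta_n=\bigg(\frac{(k!)^2g_0(x_0)}{n\,g_0^{(k)}(x_0)^2}\bigg)^{1/(2k+1)}.
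\]
Then the point process $\{(\tau-x_0)/\delta_n:\tau\text{ a knot of }\tilde g_n\}$ converges in distribution to the knots of $H_k$. In particular, the probability that $\tilde g_n$ has at least $m$ knots in $[x_0,x_0+\eps\delta_n]$ tends to $\pi_m(\eps)$ for each fixed $\eps>0$.
\end{theorem}

Here is the heuristic behind \eqref{gamma}. A cluster of $m$ double zeros imposes $2m$ conditions on the divided differences of $D$. The masses of $\mu$ can adjust the first $m$ of them, within ranges $\eps^{\nu_j}$. The other $m$ must be small by chance, which has probabilities $\eps^{\nu_{2m}-\nu_{m+j}}$. When $2m\ge k$, all the derivatives that $D$ possesses nearly vanish at the cluster, and staying nonnegative costs a further $\eps^\theta$ on each side.

For $k=1$ the limiting knots were described explicitly by Groeneboom (1989). Persistence of integrated Brownian motion entered the study of contact points with Sinai (1992), for the convex hull of that process. Our main tool is the Kac--Rice method (Aza\"is and Wschebor, 2009), with divided differences to handle close points, as in the work of Ancona and Letendre (2021) on zeros of Gaussian processes. The additional difficulty is that $D$ is not Gaussian and depends nonlinearly on the whole path of $W$. We show that the exterior of an interval acts on its interior only through a monotone Lipschitz map of $\R^{2k}$.

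Section 2 is preparatory and constructs $H_k$. Section 3 gives a formula for the joint density of the knots in an interval. Upper and lower bounds follow in Sections 4 and 5, and Section 6 returns to the estimator.

\section{Connection to an obstacle problem}

The letters $C$ and $c$ denote positive constants that may change from line to line. We write $|f|_r=\sup_{[-r,r]}|f|$, and we call the numbers $1,2,4,\dots$ dyadic. Given a continuous obstacle $Z$ and a positive load $a$, we say that $U$ is a \emph{solution} on an open interval if there
\begin{equation}\label{obst}
D=U-Z\ge0,\qquad(-1)^kU^{(2k)}=\mu-a\,dt,\qquad\mu\ge0,\qquad D\mu=0 .
\end{equation}
A solution on $\R$ with $D=o(t^{2k})$ is called \emph{global}. Conditions (i)--(iv) say that $H_k$ minus the polynomial drift is a global solution with $a=k!$.

Adding the same polynomial of degree $<k$ to $U$ and $Z$ changes nothing. We also use two elementary facts.
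\begin{itemize}
\item[(E1)] If $|U|_4\le\lambda$ and $a\le\lambda$, testing \eqref{obst} with a bump function gives $\mu([-3,3])\le C\lambda$, and hence $|U^{(j)}|_2\le C\lambda$ for $j<2k$. So if obstacles and loads converge locally uniformly, a locally bounded sequence of solutions has a subsequence converging to a solution in $C^{2k-2}_{\rm loc}$, with vague convergence of the measures.
\item[(E2)] If $a$ is constant and an open interval of length $\ell$ has no knot, then $\sup|U|\ge ca\ell^{2k}$ on it. Indeed, $U$ is there a polynomial with leading coefficient $\pm a/(2k)!$.
\end{itemize}

Fix a smooth $\zeta:\R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-\frac32,\frac32]$, and put $\chi=\zeta^{2k}$. If $S$ is $\R$ or a half-line with endpoint in $[-\frac12,\frac12]$, then
\begin{equation}\label{garding}
\int_SV^{(k)}(\chi V)^{(k)}\ge\frac12\int_S\chi\,(V^{(k)})^2-C\int_{S\cap[-2,2]}V^2 .
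\end{equation}
To check this standard inequality, take a smooth $\tilde\zeta$ with $0\le\tilde\zeta\le\zeta$ that vanishes on $[-\frac12,\frac12]$ and equals $\zeta$ off $[-1,1]$. Let $n_j$ be the norm of $\tilde\zeta^jV^{(j)}$ in $L_2(S\cap[-2,2])$. The terms containing derivatives of $\chi$ are at most $Cn_k\sum_{j<k}n_j$ in absolute value. Integration by parts gives $n_j^2\le n_{j-1}(n_{j+1}+Cn_j)$, whence $n_j\le\eta n_k+C_\eta n_0$ for $j<k$ and every $\eta>0$.

\begin{lemma}\label{step}
There is $\eta_0>0$ with the following property. Let $U$ be a solution on $(-2r,2r)$ with $k!/2\le a(t)\le2\,k!$, and let $0<\eta\le\eta_0$. If $|D|_{2r}\le\eta(2r)^{2k}$ and $|Z|_{2r}\le\eta^2(2r)^{2k}$, then $|D|_r\le\eta r^{2k}$.
\end{lemma}

\begin{proof}
Replacing $U$ by $r^{-2k}U(r\,\cdot)$, we may take $r=1$. Then $|U|_2\le C\eta$ and $\int\chi\,d\mu\le C$. Since $D\mu=0$,
\[
\int U^{(k)}(\chi U)^{(k)}+\int a\chi D=\int\chi Z\,(d\mu-a\,dt)\le C\eta^2 .
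\]
By \eqref{garding}, $\int\chi(U^{(k)})^2+\int\chi D\le C\eta^2$. On $[-1,1]$ this gives $\|U\|_{L_1}\le C\eta^2$ and $\|U\|_{C^1}\le C\eta$. Hence $|U|_1^2\le C\|U\|_{L_1}\|U\|_{C^1}\le C\eta^3$, and $|D|_1\le C\eta^{3/2}\le\eta$.
\end{proof}

For the Gaussian obstacle, let $R_\eta$ be the least dyadic $R$ such that $|Z|_r\le\eta^2r^{2k}$ for all dyadic $r\ge R$. Since $|Z|_r$ has the law of $r^{k-1/2}|Z|_1$, we have $\PP(R_\eta>r)\le C_\eta\exp(-c_\eta r^{2k+1})$. Iterating Lemma \ref{step} downward shows that every global solution with $a=k!$ satisfies
\begin{equation}\label{apriori}
|D|_r\le\eta r^{2k}\qquad\text{for all dyadic }r\ge R_\eta .
\end{equation}

\begin{proposition}\label{exist}
Let $a>0$ be constant. Almost surely there is exactly one global solution. It satisfies $D(t)=O(\log|t|)$ and has finitely many knots in every bounded set. The pair $(D,\mu)$ is stationary.
\end{proposition}

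\begin{proof}
By Brownian scaling we may take $a=k!$. Apply \eqref{apriori} around each integer, after subtracting from $Z$ its Taylor polynomial of degree $k-1$ there. The Borel--Cantelli lemma gives the logarithmic bound for all global solutions at once.

The difference $V=D-\tilde D$ of two global solutions satisfies $V(\mu-\tilde\mu)\le0$. By \eqref{garding}, rescaled,
\[
\int_{-r}^r(V^{(k)})^2\le Cr^{-2k}\int_{-2r}^{2r}V^2\longrightarrow0 .
\]
So $V$ is a polynomial, hence a constant, and $\mu=\tilde\mu$. There is a knot by (E2), so $V=0$.

For existence, consider the grid $\mathcal G=h\mathbb Z\cap[0,n]$, with $1/h$ a large integer. Let $a_h$ give mass $ah$ to each grid point. Let $\mathcal S$ be the space of splines on $\R$ of degree $k-1$, with simple knots in $\mathcal G$, that vanish off $[0,n]$. The map $v\mapsto(-1)^kv^{(k)}$ sends $\mathcal S$ onto the signed measures on $\mathcal G$ that annihilate polynomials of degree $<k$. Let $u$ minimize $\frac12\int v^2-\int v\,dW$ over the polyhedron $\{v\in\mathcal S:(-1)^kv^{(k)}+a_h\ge0\}$, and put $\mu_h=(-1)^ku^{(k)}+a_h$. By the Kuhn--Tucker conditions, $u$ has a $k$-fold primitive $U$ such that $D=U-Z\ge0$ on $\mathcal G$ and $D\mu_h=0$.

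Let $T_j$ be the Taylor polynomial of degree $k-1$ of $Z$ at the integer $j$, and let $M_j=\sup_{|t-j|\le1}|Z-T_j|$. Gluing the polynomials $T_j+M_j$ with a smooth partition of unity gives $\bar Z\ge Z$ such that $\bar Z-Z$ and $|\bar Z^{(k)}|$ are at most $C(M_j+M_{j+1})$ on $[j,j+1]$. Now
\[
\int u^2+\int D\,da_h=\int Z\,d(\mu_h-a_h)\le\int\bar Z^{(k)}u+\int(\bar Z-Z)\,da_h ,
\]
and the middle expression equals $\int u\,dW$. Therefore
\begin{equation}\label{energy}
\int u\,dW=\int u^2+\int D\,da_h\le C\sum_{j=0}^n(1+M_j^2).
\end{equation}
We count knots by the degrees of freedom argument of Meyer and Woodroofe (2000). The spline $u$ is the projection of a standard Gaussian vector of $\mathcal S$ on a polyhedron. The divergence of this projection is almost everywhere the dimension of the smallest face containing $u$, which is at least $\#\operatorname{supp}\mu_h-k$. Stein's identity and \eqref{energy} give $\EE\,\#\operatorname{supp}\mu_h\le Cn$.

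Take $n/3$ dyadic. By Fatou's lemma there is a nonrandom integer $x_n\in[n/3,2n/3]$ such that
\[
N_n=\liminf_{h\to0}\#\big(\operatorname{supp}\mu_h\cap(x_n-1,x_n+1)\big)
\]
has mean at most $C$. Translate the interval so that $x_n=0$. By \eqref{energy}, a subsequence of the functions $U$ converges as $h\to0$ to a solution $U_n$ with at most $N_n$ knots in $(-1,1)$. Also by \eqref{energy},
\[
\sup|U_n|\le C\big(n^{-1}\|U_n\|_{L_1}+n^{k-1/2}\|U_n^{(k)}\|_{L_2}\big)=o(n^{2k})\quad\text{a.s.}
\]
For each $\eta\le\eta_0$ and large $n$, Lemma \ref{step} now gives \eqref{apriori} for $U_n$ and $r\le n/3$. By (E1), a subsequence converges to a global solution with at most $\liminf N_n<\infty$ knots in $(-1,1)$. Uniqueness gives measurability and stationarity, and hence local finiteness everywhere.
\end{proof}

\section{The joint density of the knots}

In this section $a$ is any positive constant and $I=[\alpha,\beta]$ is a fixed interval. By stationarity, almost surely neither endpoint is a knot. Put
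\[
q_-(f)=(f^{(j)}(\alpha))_{j<k},\qquad q_+(f)=(f^{(j)}(\beta))_{j<k},\qquad q=(q_-,q_+).
\]
We condition on the \emph{outer noise}, meaning the increments of $W$ on $(-\infty,\alpha]$ and on $[\beta,\infty)$. It determines $Z$ on each half-line up to a polynomial of degree $<k$.

\subsection{The response of the exterior}

A \emph{right tail} is a function $D$ arising from a solution on $(\beta,\infty)$ that has $D=O(\log t)$ and finitely many knots in bounded sets. The set of right tails depends only on the outer noise. Integration by parts gives
\begin{equation}\label{green}
\int_\beta^\infty U^{(k)}V^{(k)}=\int_\beta^\infty V\,(d\mu-a\,dt)+p_+\cdot q_+(V)
\end{equation}
for test functions $V$ of bounded support. Here $p_+\in\R^k$ consists, up to sign and order, of the derivatives $U^{(j)}(\beta+)$, $k\le j<2k$.

Fix $\ell>0$. We call a tail \emph{$\ell$-regular} if it has a knot in each of the $k$ equal open subintervals of $(\beta,\beta+\ell)$. Let $\mathcal P_+$ be the set of vectors $p_+$ of $\ell$-regular tails. Define left tails, $p_-$ and $\mathcal P_-$ symmetrically, and put $\mathcal P=\mathcal P_-\times\mathcal P_+$. These sets are analytic, also jointly with the outer noise, so they are measurable after completion. By (E2), the tails of the global solution are $\ell$-regular for all large $\ell$.

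\begin{lemma}\label{tails}
For $\ell$-regular tails, $q_\pm(D)=Q_\pm(p_\pm)$, where $Q_\pm$ is monotone on $\mathcal P_\pm$ and Lipschitz with a constant depending only on $k$ and $\ell$.
\end{lemma}

\begin{proof}
Let $V=D-\tilde D$ be the difference of two such right tails. Use $\chi(\cdot/r)V$ as a test function in \eqref{green} for both tails and subtract. Applying \eqref{garding} and letting $r\to\infty$, we get
\[
\frac12\int_\beta^\infty(V^{(k)})^2\le(p_+-\tilde p_+)\cdot q_+(V).
\]
This is monotonicity. Moreover, $V\le0$ at the knots of $D$ and $V\ge0$ at those of $\tilde D$. So $V$ has $k$ zeros in $(\beta,\beta+\ell)$, and Rolle's theorem gives $|q_+(V)|^2\le C\int(V^{(k)})^2$. Hence $|q_+(V)|\le C|p_+-\tilde p_+|$.
\end{proof}

We extend $Q_\pm$ to Lipschitz maps of $\R^k$ and put $Q=(Q_-,Q_+)$. At almost every point of $\mathcal P_\pm$, the derivative $Q'_\pm$ has a positive semidefinite symmetric part.

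\subsection{A Kac--Rice formula}

By adding a polynomial to $Z$, we may assume that $q_-(Z)$ is standard Gaussian and independent of $W$. Then $Z|_I$ is independent of the outer noise. Its Cameron--Martin space is the Sobolev space $W_2^k(I)$ with
\[
\|f\|_*^2=|q_-(f)|^2+\|f^{(k)}\|^2_{L_2(I)} .
\]
Let $K(s,t)$ be the covariance of $Z$ given $q(Z)$, which is the reproducing kernel of $\ker q$. Let $P_x$ be the polynomial of degree $<2k$ with $q(P_x)=x$, and write $P_x(t)=x\cdot\mathbf P(t)$. Let $A_0$ be the matrix of the quadratic form $x\mapsto\|P_x^{(k)}\|_{L_2(I)}^2$.

A candidate solution on $I$ with $N$ knots is described by $y=(x,w,t)$, where $x\in\R^{2k}$, $w\in(0,\infty)^N$ and $\alpha<t_1<\dots<t_N<\beta$. With $\mu_y=\sum w_i\delta_{t_i}$, put
\[
U_y=P_x+\int_IK(\cdot,v)\,(d\mu_y(v)-a\,dv),\qquad
p(y)=-A_0x+\int_I\mathbf P\,(d\mu_y-a\,dv).
\]
Then $q(U_y)=x$, and for $V\in W_2^k(I)$,
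\begin{equation}\label{green2}
\int_IU_y^{(k)}V^{(k)}=\int_IV\,(d\mu_y-a\,dv)-p(y)\cdot q(V).
\end{equation}
For fixed $(w,t)$, each of the two maps $x\mapsto p_\pm(y)$ is affine and onto $\R^k$, with linear part independent of $(w,t)$. In particular, $Q'(p(y))$ exists for almost every $y$.

Let $L_tf$ consist of $q(f)$ and the values $f(t_i),f'(t_i)$, $i\le N$. Let $\Pi f$ be the function of least norm with $L_t\Pi f=L_tf$. This Hermite spline operator reproduces polynomials of degree $<k$. The derivative $(\Pi f)^{(k)}$ is the $L_2$ projection of $f^{(k)}$ on the space $\mathcal T$ of splines of degree $k-1$ with double knots $t_i$. Let $z$ be the function of least norm with
\[
L_tz=L_tU_y-(Q(p(y)),0),
\]
and put
\[
h=U_y-z,\qquad Z^\circ=Z-\Pi Z,\qquad D_y=h-Z^\circ .
\]
The Gaussian process $D_y$ has a double zero at each $t_i$, and $q(D_y)=Q(p(y))$.

Let $K_1$ and $K_2$ be the covariance matrices, given $q(Z)$, of $(Z(t_i))_i$ and $(Z(t_i),Z'(t_i))_i$. Let $B$ be the matrix of $x\mapsto(P_x(t_i),P_x'(t_i))_i$. Let $\Delta$ be diagonal, with entry $0$ at the value in $t_i$ and entry $D_y''(t_i)/w_i$ at the derivative in $t_i$. Finally, put
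\begin{equation}\label{jac}
J=\prod_iw_i\cdot\left|\det\begin{pmatrix}\mathrm{Id}+Q'A_0&-Q'B^T\\ B&K_2+\Delta\end{pmatrix}\right|,\qquad Q'=Q'(p(y)).
\end{equation}

\begin{lemma}\label{KR}
Let $\mathcal E_N$ be the event that the global solution has $\ell$-regular tails and exactly $N$ knots in $I$. On $\mathcal E_N$, let $y_*$ be its parameter. For measurable $\Psi\ge0$ and almost every outer noise, the conditional expectation of $\Psi(y_*,Z)1_{\mathcal E_N}$ is
\begin{equation}\label{kr}
\frac{c_I}{(2\pi)^N}\int_{p(y)\in\mathcal P}\frac{e^{-\|z\|_*^2/2}}{\sqrt{\det K_2}}\;
\EE\big[\Psi(y,z+Z^\circ)\,J\,;\,D_y\ge0\text{ on }I\big]\,dy,
\end{equation}
where $c_I=(2\pi)^{-k}(\det\operatorname{Cov}q(Z))^{-1/2}$.
\end{lemma}

\begin{proof}
Put $F(y)=L_tz-L_tZ$. On $\mathcal E_N$, the parameter $y_*$ is a zero of $F$ with $p(y_*)\in\mathcal P$ and $U_{y_*}\ge Z$. Conversely, any such zero can be glued to two $\ell$-regular tails. The derivatives of order $<k$ of $D$ match at $\alpha$ and $\beta$, and the boundary terms in \eqref{green} and \eqref{green2} cancel. The result is a global solution. By uniqueness, the number of such zeros is $1_{\mathcal E_N}$ almost surely.

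Write $Z=\xi+\tilde Z$, where $\xi$ is the orthogonal component of $Z$ in the polynomials of degree $<2k+2N$ and $\tilde Z$ is independent of $\xi$. The restriction $M_t$ of $L_t$ to these polynomials is invertible, and
\[
F(y)=M_t(\Xi(y)-\xi),\qquad\Xi(y)=M_t^{-1}(L_tz-L_t\tilde Z).
\]
Since $k\ge3$, we have $\tilde Z\in C^2$, so $\Xi$ is locally Lipschitz. Apply the area formula to $\Xi$ against the Gaussian density $\varphi$ of $\xi$. At a zero of $F$ we have $F'=M_t\Xi'$, and $\varphi(\Xi(y))/|\det M_t|$ is the density of $L_tZ$ at $L_tz$ given $\tilde Z$. Averaging over $\tilde Z$ yields \eqref{kr} with $|\det F'|$ in place of $J$. Indeed, given $L_tZ=L_tz$ the process $Z$ has the law of $z+Z^\circ$, and the factors in front of the expectation form the density of $L_tZ$ at $L_tz$.

It remains to differentiate. With $dc=(dw_i,w_i\,dt_i)_i$ we have $dp=-A_0\,dx+B^Tdc$. At a zero of $F$, therefore, $dF=(dx-Q'dp,\ B\,dx+(K_2+\Delta)\,dc)$. This gives \eqref{jac}.
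\end{proof}

Ylvisaker's theorem states that, for a continuous Gaussian process with positive variance on a compact interval, the law of the minimum has no atoms (Aza\"is and Wschebor, 2009, Chapter 1). The process
\[
\hat D_y(v)=D_y(v)\Big/\prod_{i\le N}(v-t_i)^2
\]
is continuous. It has positive variance on $(\alpha,\beta)$, because $\ker L_t$ contains $\varpi\prod(\cdot-t_i)^2$, where
\[
\varpi(v)=(v-\alpha)^k(\beta-v)^k .
\]
So if $\hat D_y$ is nonnegative, it is almost surely positive on $(\alpha,\beta)$. Using Lemma \ref{KR} for all $N$ and all integers $\ell,\alpha,\beta$, we obtain the following.

\begin{corollary}\label{nondeg}
Almost surely, every zero of $D$ is a knot, and $D''>0$ at every knot.
\end{corollary}

In particular, $D(\alpha)>0$ and $D(\beta)>0$ almost surely. From now on we include these inequalities in the definition of regular tails.

\subsection{The size of the determinants}

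Let $\delta\le1$ be a lower bound for the distance from the knots to the endpoints of $I$. Constants in this subsection depend only on $k$, $\ell$, and bounds for $|I|$ and $1/|I|$. Let $v_i$ be the variance of $Z'(t_i)$ given $q(Z),Z(t_1),\dots,Z(t_N)$.

\begin{lemma}\label{jacbound}
For almost every $y$ with $p(y)\in\mathcal P$, on the event $D_y\ge0$,
\[
\det K_1\prod_iD_y''(t_i)\le J\le C\delta^{-C}\det K_1\prod_i\big(w_iv_i+D_y''(t_i)\big).
\]
\end{lemma}

\begin{proof}
Here $\Delta\ge0$. Taking a Schur complement,
\[
J=|\det(\mathrm{Id}+Q'A)|\det(K_2+\Delta)\prod_iw_i,\qquad A=A_0+B^T(K_2+\Delta)^{-1}B\ge0 .
\]
The eigenvalues of $A^{1/2}Q'A^{1/2}$ have nonnegative real parts, so the first factor is at least $1$. Next, $x^TB^TK_2^{-1}Bx$ is the least squared norm of a function in $\ker q$ having the values and derivatives of $P_x$ at the knots. Cutting off $P_x$ near the endpoints gives $\|A\|\le C\delta^{1-2k}$, so the first factor is at most $C\delta^{-C}$.

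Finally, $\det(K_2+\Delta)=\det K_1\det(\Sigma+\operatorname{diag}(D_y''(t_i)/w_i))$, where $\Sigma\ge0$ has diagonal $(v_i)$. Drop $\Sigma$ for the lower bound and use Hadamard's inequality for the upper bound.
\end{proof}

We need to keep track of clusters at all scales simultaneously. For $0<r<1$, an \emph{$r$-cluster} of $t$ is a maximal run of knots whose successive gaps are at most $r$. Let $m_i(r)$ be the size of the $r$-cluster containing $t_i$. For a sequence $b=(b_m)$ with $b_1=0$, put
\[
[b]_t=\exp\bigg(-\int_0^1\sum_{r\text{-clusters }\mathcal C}b_{|\mathcal C|}\,\frac{dr}r\bigg).
\]
Put also
\[
\sigma_i=\exp\bigg(-\int_0^1(\nu_{2m_i(r)}-2)\,\frac{dr}r\bigg),\qquad e_m=\gamma_m-m .
\]

\begin{lemma}\label{size}
{\rm(a)} For $j=1,2$, the determinant $\det K_j$ is within a factor $C^N\delta^{-C}$ of $[b^{(j)}]_t$, where
\[
b^{(1)}_m=2\sum_{i<m}\nu_i,\qquad b^{(2)}_m=2\sum_{i<2m}\nu_i-2m .
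\]
Consequently, $\det K_1(\det K_2)^{-1/2}\prod\sigma_i$ is within such a factor of $[e]_t$.

\noindent{\rm(b)} If $f\in W_2^k(I)$ has double zeros at all the knots, then $|f''(t_i)|\le C\sigma_i\|f\|_*$. Moreover, $v_i\le C\sigma_i$.
\end{lemma}

\begin{proof}
(a) List the knots $j$ times each as $u_1\le\dots\le u_{jN}$. Extend the list by $k$ copies of $\alpha$ on the left and $k$ copies of $\beta$ on the right. The divided differences $[u_{i-k},\dots,u_i]Z$, $1\le i\le jN+k$, are integrals against $dW$ of B-splines with integral $1/k!$. By de Boor's stability theorem, these B-splines, multiplied by $(u_i-u_{i-k})^{1/2}$, form a Riesz system in $L_2$ with constants depending only on $k$ (DeVore and Lorentz, 1993, Chapter 5).

Given $q_-(Z)$, the divided differences are a triangular transform of the data at the knots and at $\beta$. Up to a factorial, the $i$th diagonal entry is the reciprocal of the product of the nonzero numbers $u_i-u_{i-l}$, $1\le l\le k$. So $\det K_j$ is within a factor $C^N$ of
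\[
\prod_i\,(u_i-u_{i-k})\prod_{l=1}^{k-1}(u_i-u_{i-l})^2,
\]
with zero factors omitted. Only boundedly many factors involve $\alpha$ or $\beta$, and these account for $\delta^{-C}$. Every other nonzero difference is comparable to $\exp(-\int dr/r)$, the integral running over those $r<1$ for which its two knots lie in the same $r$-cluster. The exponents attached to the lags $1,\dots,i$ add up to $2\nu_i$. A cluster of size $m$ thus contributes $2\sum_{i<jm}\nu_i$, less $2m$ for the omitted factors when $j=2$. The last assertion follows from
\[
b_m^{(1)}-\tfrac12b_m^{(2)}+m(\nu_{2m}-2)=e_m .
\]

(b) Let $f$ vanish to order $j\in\{1,2\}$ at all the knots. Take its divided difference at $j+1$ copies of $t_i$ and the $k-j$ nearest other zeros, counted with multiplicity, at distances $d_1\le\dots\le d_{k-j}$. The $L_2$ norm of the associated B-spline is at most $Cd_{k-j}^{-1/2}$, so
\[
|f^{(j)}(t_i)|\le Cd_1\cdots d_{k-j-1}\,d_{k-j}^{1/2}\,\|f\|_* .
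\]
If there are too few zeros, we use all of them and set the missing $d_l$ equal to $1$. Since $d_l\le kr$ whenever $l\le j(m_i(r)-1)$, we obtain
\[
|f^{(j)}(t_i)|\le C\|f\|_*\exp\bigg(-\int_0^1(\nu_{jm_i(r)}-j)\,\frac{dr}r\bigg).
\]
For $j=2$ this is the first claim. For $j=1$ it bounds $v_i^{1/2}$, and $2\nu_m\ge\nu_{2m}$ gives the second claim.
\end{proof}

\section{Rarity of coalescence}

We use the following consequence of the Cameron--Martin formula and H\"older's inequality; see the proof of Proposition 3.1 in Aurzada and Dereich (2013). If $X$ is Gaussian, $f$ has Cameron--Martin norm $\|f\|$, and $b>1$, then for every measurable set $S$,
\begin{equation}\label{CM}
\PP(X+f\in S)\le\PP(X\in S)^{1/b}\exp\big(\|f\|^2/(2b-2)\big).
\end{equation}
We also read off from the explicit values in \eqref{gamma} that
\begin{equation}\label{incr}
\gamma_1=1,\qquad\gamma_{m+1}\ge\gamma_m+\tfrac12\quad(m\ge1).
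\end{equation}

\begin{proposition}\label{upper}
Let $m\ge2$. Take $\kappa=0$ if $2m<k$, and any $\kappa\in[0,2\theta)$ if $2m\ge k$. Then $\rho_m$ exists, and for almost all $-\frac12<s_1<\dots<s_m<\frac12$,
\[
\rho_m(s)\le C\,(s_m-s_1)^\kappa\,[e]_s ,
\]
where $C$ depends only on $k$, $m$ and $\kappa$.
\end{proposition}

\subsection{Proof of Proposition \ref{upper}}

\emph{Step 1: choice of a window.} Let $\eta$ be uniform on $[\eta_1/2,\eta_1]$ and independent of $W$, where $\eta_1\le\eta_0$ is a small constant. The randomization is needed only in Section 4.2.

We split the probability space according to the value $R$ of $R_\eta$. We replace $U$ by $R^{1/2-k}U(R\,\cdot)$, and likewise $Z$. This preserves the law of $Z$ and changes the load to $k!\lambda$, where $\lambda=R^{k+1/2}$. It suffices to bound the contribution of the event $\{R_\eta=R\}$ to the rescaled correlation function by
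\begin{equation}\label{goal}
Ce^{-c\lambda^2}\eps^\kappa[e]_s,\qquad\eps=s_m-s_1,
\end{equation}
because scaling back produces only a power of $R$.

On this event, \eqref{apriori} gives $|U|_4\le C\eta\lambda$. By (E2), if $\eta_1$ is small, every open subinterval of $[-4,4]$ of length $1/k$ contains a knot. By (E1),
\begin{equation}\label{good}
\mu([-2,2])\le C\lambda,\qquad|U^{(k)}|_2\le C\lambda .
\end{equation}
If $R\ge2$, then by minimality of $R_\eta$, the process $Z$ differs from its Taylor polynomial at $0$ by at least $c\lambda$ somewhere on $[-\frac12,\frac12]$. Call this event $\mathcal B$, and let $\mathcal B$ be the sure event if $R=1$.

Put $\beta=2-2^{-j}$, where $j\ge1$ is the least integer for which $(2-2^{1-j},2-2^{-j}]$ contains no knot. Choose $\alpha$ symmetrically. If $I=[\alpha,\beta]$ contains $N$ knots, then $j\le N+1$. So we may take $\delta=2^{-N-1}$, and at most $(N+1)^2$ windows are possible for a given $N$. The tails are $1$-regular.

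For each $R$, $N$ and $I$ we apply Lemma \ref{KR}. The weight $\Psi$ includes the indicators that $R_\eta=R$ and that $I$ is the chosen window. We then \emph{mark} $m$ of the $N$ knots, place them at $s_1,\dots,s_m$, and integrate out all other variables. Summing over all choices gives a representation of $\rho_m$, and in particular shows that it exists.

Put $\Lambda=\lambda+\|z\|_*$. The function $h=U_y-z$ has at least $k$ zeros, so \eqref{good} and Rolle's theorem give
\begin{equation}\label{hbound}
\|h\|_*\le C\Lambda,\qquad|x|\le C\Lambda .
\end{equation}
Let $g_-$ be the gap just before $s_1$, let $g_+$ be the gap just after $s_m$, and put $d=\min(g_-,g_+)$.

\medskip\noindent\emph{Step 2: the cost of staying nonnegative.} We claim that if $2m\ge k$ and $0<\kappa'<2\theta$, then
\begin{equation}\label{pers}
\PP(D_y\ge0)\le C\Lambda^2(\eps/d)^{\kappa'} .
\end{equation}
We may assume $T=d/\eps\ge2$. A function $f$ with double zeros at the marked knots has at least $k$ zeros in $[s_1,s_m]$. By Rolle's theorem, $|f^{(j)}|\le\eps^{k-1/2-j}\|f\|_*$ there for $j<k$. This bounds the means and variances of the derivatives of $D_y$. Outside an event of probability $C/T$, we therefore have at $s_1$ and $s_m$
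\[
|D_y^{(j)}|\le\eps_1^{k-1/2-j}\quad(j<k),\qquad\text{where }\eps_1=C(\Lambda^2+\log T)\,\eps .
\]

Let $S$ be the union of the two intervals of length $d_1=c_1d/\Lambda^2$ adjoining $[s_1,s_m]$, with $c_1$ small. Suppose that the preceding bounds hold and that $D_y\ge0$. By Taylor's formula, on each side the $k$-fold outward integral of $dD_y^{(k-1)}$ is at least
\begin{equation}\label{barrier}
-\sum_{j<k}\eps_1^{k-1/2-j}u^j\qquad\text{at each distance }u\le d_1 .
\end{equation}

Suppose first that $dD_y^{(k-1)}$ were white noise on $S$. The two sides would then be independent. We have $\sum_{j<k}u^j\le C+f_0(u)$, where $f_0$ is the $k$-fold integral of $C1_{[0,1]}$. By scaling, \eqref{theta} and \eqref{CM}, condition \eqref{barrier} on both sides would have probability at most $C(\eps_1/d_1)^{\kappa''}$, for any $\kappa''\in(0,2\theta)$.

In fact $dD_y^{(k-1)}$ has mean $h^{(k)}dv$, and its centered part is white noise projected on $\mathcal T^\perp$. Elements of $\mathcal T$ are polynomials of degree $<k$ on the gaps $g_\pm$, so
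\[
\|f\|_{L_2(S)}^2\le C(d_1/d)\|f\|_{L_2(I)}^2\qquad(f\in\mathcal T).
\]
For small $c_1$, the covariance of the centered part on $S$ is thus the identity minus a nonnegative operator of rank at most $2k$ and norm at most $\frac12$. Its law has density at most $2^k$ with respect to white noise. The same inequality for $f=z^{(k)}$, together with \eqref{good}, gives $\|h^{(k)}\|_{L_2(S)}\le C$. By \eqref{CM}, the bound $C(\eps_1/d_1)^{\kappa''}$ remains valid for every $\kappa''\in(0,2\theta)$. Taking $\kappa''>\kappa'$ to absorb the logarithm proves \eqref{pers}.

\medskip\noindent\emph{Step 3: a bound for the integrand.} By Lemma \ref{size}(b), \eqref{good} and \eqref{hbound}, the variable $w_iv_i+|D_y''(t_i)|$ has $L_b(\PP)$ norm at most $C\sigma_i(\Lambda+\sqrt b)$. Lemmas \ref{jacbound} and \ref{size}(a) and H\"older's inequality give, for fixed $b$,
\begin{equation}\label{Jnorm}
(\det K_2)^{-1/2}\,\big\|J1_{\{D_y\ge0\}}\big\|_{L_b}\le C^N(\Lambda+\sqrt N)^N[e]_t .
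\end{equation}
If $\|z\|_*\le c'\lambda$ with $c'$ small, Anderson's inequality gives $\PP(z+Z^\circ\in\mathcal B)\le Ce^{-c\lambda^2}$. Hence in all cases
\[
e^{-\|z\|_*^2/2}\,\PP(z+Z^\circ\in\mathcal B)^{1/b}\le Ce^{-c\Lambda^2}.
\]
Apply H\"older's inequality, with exponents $b$, $b$ and $b/(b-2)$, to $J1_{\{D_y\ge0\}}$ and the indicators of $\mathcal B$ and $\{D_y\ge0\}$. When $\kappa>0$, use \eqref{pers} with $\kappa'(1-2/b)=\kappa$. Note that
\[
\Lambda^2\lambda^N(\Lambda+\sqrt N)^Ne^{-c\Lambda^2/2}\le C^NN! .
\]
By \eqref{good} and \eqref{hbound}, the integrand in \eqref{kr} is therefore at most
\begin{equation}\label{major}
C^N\frac{N!}{\lambda^N}\,1\Big\{\sum w_i\le C\lambda\Big\}\,e^{-c(\lambda^2+|x|^2)}\,(\eps/d)^\kappa\,[e]_t .
\end{equation}
Its integral over $(x,w)$ is at most $C^Ne^{-c\lambda^2}(\eps/d)^\kappa[e]_t$.

\medskip\noindent\emph{Step 4: the unmarked knots.} Between each two consecutive marked knots, single out a largest gap. Call the other $N-m$ gaps between knots in $I$ \emph{free}. There are at most $4^N$ ways to choose the marked knots and the singled-out gaps. For each choice, the free gaps are coordinates for the unmarked knots, with Jacobian one. Let $\tilde s$ be a configuration of $m$ points whose gaps are the singled-out gaps.

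The traces on the marked knots of the $r$-clusters of $t$ are the $r$-clusters of $\tilde s$. An $r$-cluster of $t$ with $m'$ marked knots and $n'$ free gaps has $\max(m',1)+n'$ points. So \eqref{incr} gives
\[
[\gamma-1]_t\le[\gamma-1]_{\tilde s}\prod_{\rm free}g^{1/2} .
\]
All gaps are less than $1$, and $[e]_t$ is $[\gamma-1]_t$ divided by their product. Also, the gaps of $\tilde s$ and $s$ agree within a factor $N$, so $[e]_{\tilde s}\le N^C[e]_s$. Therefore
\begin{equation}\label{free}
[e]_t\le N^C[e]_s\prod_{\rm free}g^{-1/2} .
\end{equation}
The gaps $g_\pm$ are free, $d^{-\kappa}\le g_-^{-\kappa}+g_+^{-\kappa}$, and $\kappa<\frac12$. By Dirichlet's formula, the integral of $d^{-\kappa}\prod_{\rm free}g^{-1/2}$ over $\{\sum g\le4\}$ is at most $C^NN^{-N/2}$. Summing over all choices and over $N$ gives \eqref{goal}. \hfill$\Box$

\medskip
On $[0,1]^m$ the function $[e]_s$ is homogeneous of degree $\gamma_m-m$. It is integrable there, since by \eqref{incr} it is at most the product of the gaps to the power $-\frac12$. If $n(\eps)$ is the number of knots in $[0,\eps]$, we conclude that for $\eps\le\frac12$,
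\begin{equation}\label{up}
\pi_m(\eps)\le\EE\binom{n(\eps)}m\le C\eps^{\gamma_m+\kappa}.
\end{equation}

\subsection{The squared Vandermonde determinant}

Put $\mathsf V(s)=\prod_{i<j}(s_j-s_i)$. For $2m<k$ we have $e_j=j(j-1)$ for $j\le m$, so $[e]_s$ is comparable to $\mathsf V(s)^2$.

\begin{proposition}\label{limit}
If $2m<k$, then $\rho_m(s)/\mathsf V(s)^2$ has a finite limit as $s\to0$ outside a null set.
\end{proposition}

\begin{proof}
Divide the representation of Step 1 by $\mathsf V(s)^2$. Terms with an unmarked knot between two marked knots have a free gap at most $\eps$, and contribute $O(\sqrt\eps)$ in total. For the other terms, \eqref{major} and \eqref{free} give an integrable and summable majorant that depends neither on $s$ nor on the outer noise. So it suffices to show that each integrand, divided by $\mathsf V(s)^2$, converges in measure as a function of $x$, $w$, $\eta$ and the free gaps.

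As $s\to0$, the function $U_y$ converges in $W_2^k(I)$, and $p_\pm(y)$ changes by a translation tending to zero. By continuity of translations in $L_1$, both $1_{\mathcal P}(p(y))$ and $Q'(p(y))$ converge in measure.

Put $\omega(v)=\prod_{i\le m}(v-s_i)$. Write the polynomial of degree $<2m$ that interpolates $f$ and $f'$ at the marked knots as $f_1+\omega f_2$, with $\deg f_1,\deg f_2<m$. We replace the data at the marked knots by the coefficients of $f_1$ and $f_2$. The change of coordinates $M$ from new to old data has the confluent Vandermonde determinant $\pm\mathsf V(s)^4$. Since $2m<k$, the new functionals converge in the dual of $W_2^k(I)$ to the Taylor coefficients at $0$ of orders $<2m$. Write
\[
K_2=M\tilde KM^T,\qquad B=M\tilde B,\qquad\Delta=M\tilde\Delta M^T .
\]
Then $\tilde B$ converges, $\tilde K$ converges to a nonsingular matrix, $z$ converges in $W_2^k(I)$, and $D_y$ converges almost surely in $C^{k-1}$.

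Consequently $\hat D_y$ converges uniformly; near $0$ it is a divided difference of order $2m\le k-1$ times a smooth factor. The limit is positive at the endpoints and has positive variance inside $I$. By Ylvisaker's theorem its minimum is almost surely nonzero, so $1\{D_y\ge0\}$ converges. The indicator of $\{R_\eta=R\}$ compares $\eta^2$ with continuous functionals of $z+Z^\circ$, so it converges for almost every $\eta$.

It remains to treat $J$. Put $c_i=2(D_y/\omega^2)(s_i)$, so that $D_y''(s_i)=c_i\,\omega'(s_i)^2$. On the event that the limit of $\hat D_y$ is positive, the $c_i$ have a common positive limit. The datum with derivative $1$ at $s_i$ and all other entries zero has $f_1=0$ and $f_2=l_i/\omega'(s_i)$, where $l_i$ is the Lagrange polynomial. Hence $\tilde\Delta$ vanishes on the block of $f_1$. On the block of $f_2$ it equals $\sum_i(c_i/w_i)\,l_il_i^T$, where we identify $l_i$ with its coefficient vector. This is the inverse of the Hankel matrix
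\[
\Gamma=\Big(\sum_i\frac{w_i}{c_i}s_i^{\,j+j'}\Big)_{0\le j,j'<m},\qquad\det\Gamma=\mathsf V(s)^2\prod_i\frac{w_i}{c_i},
\]
with $i$ running over the marked knots. Write the matrix in \eqref{jac} in the new coordinates and multiply the rows of the block of $f_2$ by $\Gamma$. All entries then converge. So $J/\sqrt{\det K_2}$ is $\mathsf V(s)^4/\det\Gamma$ times a convergent quantity, and $J/(\mathsf V(s)^2\sqrt{\det K_2})$ converges. By \eqref{Jnorm} it is uniformly integrable on $\{D_y\ge0\}$, so the expectations converge too.
\end{proof}

\section{Occurrence of coalescence}

The lower bound comes from splitting an ordinary knot into $m$ knots. In this section $a=k!$.

\begin{proposition}\label{lower}
Let $m\ge2$. As $\eps\to0$, the probability that $[0,1]$ contains $m$ knots within distance $\eps$ of one another is at least $c\,\eps^{m^2-1}$ if $2m<k$, and at least $\eps^{\gamma_m-1+2\theta+o(1)}$ if $2m\ge k$.
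\end{proposition}

\begin{proof}
The set of knots is nonempty and locally finite. So there are $\ell$ and an interval $I$ such that $\mathcal E_1$ has positive probability, and by stationarity we may take $I\subset[0,1]$. By Fatou's lemma, it suffices to prove the bounds conditionally on an outer noise for which $\mathcal E_1$ has positive probability. Constants may depend on that noise.

By \eqref{kr} with $N=1$, there are $(w_0,t_0)$ and a bounded set of $x$ of positive measure on which $p(x,w_0,t_0)\in\mathcal P'$. Here $\mathcal P'\subset\mathcal P$ is a product set on which the tails satisfy $D(\alpha),D(\beta)\ge c$. Now take $N=m$, with each $w_i$ near $w_0/m$ and each $t_i$ near $t_0$. This changes $p_\pm$ by a small translation. By continuity of translations in $L_1$, we still have $p(y)\in\mathcal P'$ on a bounded set of $x$ of measure at least $c$.

For these $y$ we have $\|z\|_*\le C$, since the data of $z$ are attained by modifying $U_y$ near the endpoints. Hence $\|h\|_*\le C$. Moreover, $h(\alpha),h(\beta)\ge c$. Let $\psi\ge0$ satisfy $L_t\psi=0$. If $D_y\ge\psi$, then $D_y''(t_i)\ge\psi''(t_i)$. By Lemmas \ref{KR} and \ref{jacbound}, the density of $t$ on $\mathcal E_m$ is thus at least
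\begin{equation}\label{low}
c\,\frac{\det K_1}{\sqrt{\det K_2}}\ \prod_i\psi''(t_i)\ \inf\PP(D_y\ge\psi),
\end{equation}
where the infimum is over the pairs $(x,w)$ just described.

\medskip\noindent\emph{The case $2m<k$.} Take $\psi=\varpi\omega^2$ with $\omega=\prod(\cdot-t_i)$. With probability at least $\frac12$ we have $\|D_y\|_{C^{k-1}}\le C$. Then $|D_y|\le C\omega^2$ on $I$, and $D_y>0$ within a fixed distance of the endpoints. So $D_y+C\psi\ge\psi$, and \eqref{CM} gives $\PP(D_y\ge\psi)\ge c$.

By Lemma \ref{size}(a), $\det K_1$ and $\det K_2$ are comparable to $\mathsf V(t)^2$ and $\mathsf V(t)^8$. The product $\prod\psi''(t_i)$ is comparable to $\mathsf V(t)^4$. Thus \eqref{low} is at least $c\,\mathsf V(t)^2$. Integrating over $t$ near $t_0$ with $t_m-t_1\le\eps$ gives $c\,\eps^{m^2-1}$.

\medskip\noindent\emph{The case $2m\ge k$.} We restrict all gaps of $t$ to $[\eps/(2m),\eps/m]$. Let $u$ denote the distance to the nearest knot, and put
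\[
\psi_0=\sqrt\eps\,u^2(\eps+u)^{k-3}+u^k .
\]
If $f$ has double zeros at the knots, then each $f^{(j)}$ with $j<k$ vanishes somewhere in $[t_1,t_m]$. For such $f$, Taylor's formula shows that
\begin{equation}\label{crit}
|f^{(k-1)}|\le\sqrt\eps+u\ \text{ on }I\quad\Longrightarrow\quad|f|\le C\psi_0\ \text{ on }I .
\end{equation}
Elements of $\mathcal T$ of unit $L_2$ norm are bounded by $C$ off $[t_1,t_m]$. Hence $h^{(k)}$ is bounded there, and \eqref{crit} gives $|h|\le C\psi_0$.

Put $b_i=(t_i-t_1)/\eps$ and $\phi(v)=(1+v^2)^{(k-1-2m)/2}\prod_i(v-b_i)^2$. Define
\[
\psi(v)=\varpi(v)\Big(\eps^{k-1/2}\phi\big((v-t_1)/\eps\big)+(v-t_m)_+^k+(t_1-v)_+^k\Big).
\]
Then $L_t\psi=0$, $\psi\ge c\,\varpi\psi_0$, and $\psi''(t_i)\ge c\,\eps^{k-5/2}$. Also $\|\psi\|_*\le C$, because $\phi^{(k)}$ is bounded in $L_2(\R)$.

Let $L=\log(1/\eps)$ and $r=L^{-1/2}$. Up to a polynomial of degree $<k$, write $Z=X_1+X_2$. Here $X_1$ is the $k$-fold integral, started at $t_1$, of the noise on the two intervals of length $r$ adjoining $[t_1,t_m]$, and $X_2$ is the same integral of the remaining noise. Then
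\[
D_y=h-X_1+\Pi X_1-f,\qquad f=X_2-\Pi X_2 .
\]
We consider three events.

(1) \emph{The inequality $X_1\le\eps^{k-5/2}u^2$ holds on $I$.} The two sides of the cluster are independent. On each side, the inequality follows from three conditions:
\begin{itemize}
\item it holds for $u\le\eps$;
\item $X_1\le\eps^{k-1/2}$ for $u\le r$;
\item the derivatives of $X_1$ in $u$ of orders $0,\dots,k-1$ are nonpositive at $u=r$.
\end{itemize}
The first has a fixed positive probability by scaling, and the second has probability $(r/\eps)^{-\theta+o(1)}$. All the Gaussian variables involved have nonnegative covariances. By Slepian's inequality, event (1) has probability at least $\eps^{2\theta+o(1)}$.

(2) \emph{The inequality $\|(\Pi X_1)^{(k)}\|_{L_2}\le CL^{1/4}$ holds.} The $k+2m$ coordinates of $(\Pi X_1)^{(k)}$ in an orthonormal basis of $\mathcal T$ have variances at most $Cr$. So for large $C$ the event fails with probability at most $\eps$, which is negligible because $2\theta<1$. On this event \eqref{crit} gives $|\Pi X_1|\le CL^{1/4}\psi_0$. Near the endpoints $X_1^{(k)}=0$ and $q(X_1-\Pi X_1)=0$, so there $|X_1-\Pi X_1|\le CL^{1/4}\varpi$.

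(3) \emph{The inequalities $\|f\|_{C^{k-1}}\le C$ and $|f|\le CL^{1/3}\psi_0$ hold.} This event is independent of the first two, and for large $C$ it has probability at least $\frac12$. Indeed, with high probability $\|(\Pi X_2)^{(k)}\|_{L_2}\le C$ and, by H\"older continuity of Brownian motion,
\[
|X_2^{(k-1)}|\le C\big(\sqrt\eps+(u-r)_+^{1/3}\big)\le Cr^{-2/3}(\sqrt\eps+u).
\]
Since $f^{(k-1)}$ vanishes somewhere in $[t_1,t_m]$ and $r^{-2/3}=L^{1/3}$, both inequalities follow, the second by \eqref{crit}.

On the intersection of the three events, $D_y\ge-CL^{1/3}\psi_0$ on $I$. Within a fixed distance of the endpoints we have $h-f\ge0$, and hence $D_y\ge-CL^{1/4}\varpi$. Altogether $D_y+CL^{1/3}\psi\ge\psi$ on $I$. The squared norm of this shift is $O(L^{2/3})=o(L)$, so \eqref{CM} gives
\[
\PP(D_y\ge\psi)\ge\eps^{2\theta+o(1)} .
\]
Each $\sigma_i$ is comparable to $\eps^{k-5/2}$. By Lemma \ref{size}(a), the bound \eqref{low} is therefore at least $\eps^{\gamma_m-m+2\theta+o(1)}$. The admissible $t$ form a set of measure at least $c\,\eps^{m-1}$, which completes the proof.
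\end{proof}

\begin{proof}[Proof of Theorem \ref{main} and Corollary \ref{pairs}]
By stationarity, the probability in Proposition \ref{lower} is at most $(1+1/\eps)\,\pi_m(2\eps)$. Together with \eqref{up}, this proves part (b) and the corollary. It also gives $\pi_m(\eps)\ge c\,\eps^{m^2}$ when $2m<k$.

In that case, let $c_{k,m}$ be the limit in Proposition \ref{limit}. By \eqref{up} and \eqref{incr},
\[
0\le\EE\binom{n(\eps)}m-\pi_m(\eps)\le(m+1)\,\EE\binom{n(\eps)}{m+1}=O(\eps^{m^2+1/2}).
\]
Hence
\[
\eps^{-m^2}\pi_m(\eps)\longrightarrow\frac{c_{k,m}}{m!}\int_{[0,1]^m}\mathsf V(s)^2\,ds .
\]
The lower bound forces $c_{k,m}>0$, and part (a) follows.
\end{proof}

\section{The knots of the estimator}

Let $\tilde H_n$ and $\mathbb Y_n$ be the $k$-fold integrals from $0$ of $\tilde g_n(x)\,dx$ and $d\mathbb G_n$. We use two results of Balabdaoui and Wellner (2005), neither of which depends on a spline conjecture. First, $\tilde H_n\ge\mathbb Y_n$, with equality at the knots of $\tilde g_n$. Second, $\|\tilde g_n-g_0\|_{L_2}\to0$ almost surely when $\int x^{-1/2}g_0<\infty$ (their Proposition 3.3). The second result implies that $\tilde H_n-\mathbb Y_n\to0$ locally uniformly.

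\begin{proof}[Proof of Theorem \ref{lse}]
Let $G_0$ be the distribution function of $g_0$, and put
\begin{align*}
W_n(t)&=\Big(\frac n{g_0(x_0)\delta_n}\Big)^{1/2}\big((\mathbb G_n-G_0)(x_0+\delta_nt)-(\mathbb G_n-G_0)(x_0)\big),\\
D_n(t)&=\frac{k!}{|g_0^{(k)}(x_0)|\,\delta_n^{2k}}\,(\tilde H_n-\mathbb Y_n)(x_0+\delta_nt).
\end{align*}
Let $Z_n$ be the $(k-1)$-fold integral of $W_n$ from $0$. By the choice of $\delta_n$, the function $U_n=D_n+Z_n$ solves \eqref{obst} with obstacle $Z_n$ and load
\[
a_n(t)=k!\,g_0^{(k)}(x_0+\delta_nt)/g_0^{(k)}(x_0).
\]
Its knots are the rescaled knots of $\tilde g_n$.

Choose a dyadic $r_n$ with $c\le r_n\delta_n\le2c$, where $c$ is so small that $k!/2\le a_n\le2\,k!$ on $[-r_n,r_n]$. By consistency, $r_n^{-2k}|D_n|_{r_n}\to0$. The local empirical process $W_n$ converges in distribution to $W$ uniformly on compact sets, and Doob's inequality gives $\EE|W_n|_r\le C\sqrt r$ for $r\le r_n$. By Markov's inequality and Lemma \ref{step}, for each $\eta\le\eta_0$,
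\[
\PP\big(|D_n|_r\le\eta r^{2k}\text{ for all dyadic }r\in[R,r_n]\big)\ge1-C_\eta R^{-k-1/2}-o(1).
\]
By (E1), the pairs $(W_n,U_n)$ are tight, and every limit point is a global solution. Proposition \ref{exist} identifies the limit. In an almost sure representation, $D_n\to D$ and $D_n''\to D''$ locally uniformly, and $\mu_n\to\mu$ vaguely. (For $k=3$, $D_n''$ is the right derivative of the Lipschitz function $D_n'$.)

Now apply Corollary \ref{nondeg}. On a compact set without knots of $H_k$ we have $D>0$, so eventually $U_n$ has no knot there. On a small neighborhood of a knot of $H_k$ we have $D''>0$. So eventually $D_n$ is strictly convex and nonnegative there, and has at most one zero. By vague convergence, this neighborhood eventually contains a knot of $U_n$. Thus the knots converge one for one. Almost surely neither $0$ nor $\eps$ is a knot, and the last assertion follows.
\end{proof}

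Theorem \ref{lse} shows that, under its assumptions, the knots around $x_0$ stay apart in the sense proposed in Option A. Corollary \ref{pairs} gives the exact strength of this separation in the limit. The reciprocal of the smallest gap between knots in $[0,1]$ has finite moments of all orders below $\frac12+2\theta_3$, $2+2\theta_4$ or $3$, according as $k=3$, $k=4$ or $k\ge5$. Its moments of all higher orders are infinite.

We have not shown that the factor $\eps^{o(1)}$ in Theorem \ref{main}(b) can be replaced by a constant. We have also not treated the maximum likelihood estimator, or the regime in which $\eps$ tends to zero together with $1/n$.

\begin{thebibliography}{99}

\bibitem{AL} Ancona, M. and Letendre, T. (2021). Zeros of smooth stationary Gaussian processes. \emph{Electron. J. Probab.} \textbf{26}.

\bibitem{AD} Aurzada, F. and Dereich, S. (2013). Universality of the asymptotics of the one-sided exit problem for integrated processes. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{49}, 236--251. Numbering as in arXiv:1008.0485.

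\bibitem{AW} Aza\"is, J.-M. and Wschebor, M. (2009). \emph{Level Sets and Extrema of Random Processes and Fields}. Wiley.

\bibitem{BFW} Balabdaoui, F., Foucart, S. and Wellner, J. A. (2013). On the Hermite spline conjecture and its connection to $k$-monotone densities. arXiv:1301.3190.

\bibitem{BW05} Balabdaoui, F. and Wellner, J. A. (2005). Estimation of a $k$-monotone density, part 1: characterizations, consistency, and minimax lower bounds. arXiv:math/0509080. See also \emph{Stat. Neerl.} \textbf{64} (2010), 45--70.

\bibitem{BW07} Balabdaoui, F. and Wellner, J. A. (2007). Estimation of a $k$-monotone density: limit distribution theory and the spline connection. \emph{Ann. Statist.} \textbf{35}, 2536--2564.

\bibitem{BMS} Bray, A. J., Majumdar, S. N. and Schehr, G. (2013). Persistence and first-passage properties in non-equilibrium systems. \emph{Adv. Phys.} \textbf{62}, 225--361.

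\bibitem{DL} DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

\bibitem{G} Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. \emph{Probab. Theory Related Fields} \textbf{81}, 79--109.

\bibitem{GJWa} Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001a). A canonical process for estimation of convex functions: the ``invelope'' of integrated Brownian motion $+t^4$. \emph{Ann. Statist.} \textbf{29}, 1620--1652.

\bibitem{GJWb} Groeneboom, P., Jongbloed, G. and Wellner, J. A. (2001b). Estimation of a convex function: characterizations and asymptotic theory. \emph{Ann. Statist.} \textbf{29}, 1653--1698.

\bibitem{MW} Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. \emph{Ann. Statist.} \textbf{28}, 1083--1104.

\bibitem{S} Sinai, Ya. G. (1992). Statistics of shocks in solutions of inviscid Burgers equation. \emph{Comm. Math. Phys.} \textbf{148}, 601--621.

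\end{thebibliography}
\end{document}
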